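# SHARP SPARSITY–ACCURACY TRADE-OFFS FOR THE QUADRATURE APPROXIMATION OF INTEGRAL OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy with which a positive-semidefinite integral operator and its eigenpairs can be recovered from an $n$-point quadrature is studied. Gauthier and Suykens bounded the eigenpair residuals by the conic squared-kernel discrepancy and showed, under an auxiliary condition, that this discrepancy is monotone along the path of an $\ell^1$-penalised quadratic program. These results are here turned into a sharp quantitative trade-off. For every prescribed bound on the eigenvalues of the operator, the minimax discrepancy of $n$-point quadratures is determined, up to universal factors in the error and in $n$. For eigenvalues bounded by $i^{-s}$, with $s>1$, it is of order $n^{-s}(\log n)^{s+1}$. The minimax error of the induced eigenpairs, over all positive quadratures, is shown to have exactly the same order. The auxiliary condition is removed, and a single penalisation direction is shown to attain the minimax trade-off at all sparsity levels at once.

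**Key words.** sparse quadrature, integral operator, spectral approximation, squared-kernel discrepancy, minimax rate, regularisation path.

**AMS subject classifications.** 47G10, 41A55, 41A46, 46E22

## 1. Introduction

A positive-semidefinite kernel $K$ and a measure $\mu$ define an integral operator $T_\mu$. Replacing $\mu$ by a measure $\nu$ with $n$ support points reduces the diagonalisation to that of an $n\times n$ matrix. We determine how accurate the result can be, given only $n$ and the decay of the eigenvalues of $T_\mu$.

**1.1. Motivations.** Gauthier and Suykens [8] proposed to select $\nu$ by minimising the squared-kernel discrepancy $\|T_\mu-T_\nu\|_{\mathrm{HS}}^2$ under a weighted $\ell^1$ penalty. Their account of the trade-off between sparsity and accuracy rests on two results. The first, [8, Theorem 3.2], bounds the residuals of the approximate eigenpairs by the conic (that is, optimally rescaled) discrepancy. The second, [8, Theorem 5.1], states that the conic discrepancy grows with the amount of penalisation, provided that an auxiliary ratio is monotone. Neither says what accuracy $n$ points can deliver, or whether the penalised program comes close to it. The relation between sparsity, discrepancy and spectral accuracy, and the choice of the penalty, are raised as open questions in [8, Section 12]. The framework was developed further in [7, 10, 11], mainly as a surrogate for the Nyström approximation error.

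In terms of the spectrum of $T_\mu$, the standard bound on the discrepancy is $\operatorname{trace}(T_\mu)^2/n$, obtained by importance sampling; see, e.g., [4]. Finer bounds come from viewing the discrepancy as an integration error for the squared kernel $K^2$; see [9] for positive weights and [3] for signed weights. The strongest such result known to us is due to Neumayer, Schäfer and Ullrich [15, Theorem 1.4]. It gives a positive quadrature with $\mathcal O(n)$ points and discrepancy at most $\mu(\mathcal X)n^{-1}\sum_{j>n}\sigma_j$, where the $\sigma_j$ are the eigenvalues of the operator defined by $K^2$ and $\mu$.

These results leave two gaps. First, the $\sigma_j$ are not determined by the eigenvalues of the operator being approximated, so the sharpness results for general kernels discussed in [15] do not settle our question. Second, [8, Theorem 3.2] is one-sided: even a lower bound on the discrepancy would not exclude quadratures with much better eigenpairs.

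**1.2. Contribution and organisation of the paper.** Theorem 3.1 closes the first gap. For every bound $\lambda$ on the spectrum of $T_\mu$, it characterises the minimax discrepancy by an explicit functional of $\lambda$.

Theorem 4.1 closes the second gap for polynomial decay, and is a minimax converse to [8, Theorem 3.2]. For $\lambda_i=i^{-s}$, the discrepancy and the error of the eigenpairs both have minimax order $n^{-s}(\log n)^{s+1}$.

We then return to the penalised program. Theorem 5.1 removes the hypothesis of [8, Theorem 5.1]. Theorem 5.2 and Corollary 5.1 make that theorem quantitative: one penalisation direction, drawn without looking at the kernel, gives a regularisation path that attains the minimax trade-off along its whole length. The mere existence of quadratures as accurate as those of Theorem 5.2 also follows from [15], see Remark 3.2.

Section 2 fixes the notation. Sections 3, 4 and 5 deal with the discrepancy, the eigenpairs and the regularisation path, respectively, and Section 6 concludes. All proofs are collected in Appendix A.

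## 2. Notations and theoretical background

We work in the discrete setting of [8, Section 4.3]. An *instance* $(K,\mu)$ consists of a symmetric positive-semidefinite kernel on a set $\mathcal X$ and a measure $\mu=\sum_{k=1}^N\omega_k\delta_{x_k}$, with $\omega_k>0$ and $K(x_k,x_k)>0$. A *quadrature* is a measure $\nu=\sum_k v_k\delta_{x_k}$ with $\mathbf v\ge0$, and $n(\nu)$ is its number of support points. None of our bounds depends on $N$.

**2.1. Integral operators and squared-kernel discrepancy.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $\phi_k=K(x_k,\cdot)$. On $\mathcal H$, we have $T_\nu=\sum_kv_k\,\phi_k\otimes\phi_k$. For operators, $(\cdot|\cdot)$ and $\|\cdot\|$ denote the Hilbert–Schmidt inner product and norm, and $\|\cdot\|_{\mathrm{op}}$ is the operator norm. Euclidean norms of vectors are written $|\cdot|$. The *squared-kernel discrepancy* is
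$$D(\mu,\nu)=\|T_\mu-T_\nu\|^2=(\boldsymbol\omega-\mathbf v)^T\mathbf S(\boldsymbol\omega-\mathbf v),\qquad \mathbf S_{k,l}=K(x_k,x_l)^2 .$$
The *conic discrepancy* is $D(\mu,c_\nu\nu)$, where $c_\nu$ minimises $c\mapsto D(\mu,c\nu)$ over $c\ge0$. We set
$$a_k=\omega_k\,\phi_k\otimes\phi_k,\qquad \mathcal V=\operatorname{span}\{a_1,\dots,a_N\},\qquad\text{so that } T_\mu=\sum_ka_k .$$

Only the inner products between the $\phi_k$ matter. We may therefore regard them as *feature vectors* in some $\mathbb R^p$, with $T_\nu=\sum_kv_k\phi_k\phi_k^T$. Conversely, any finite family of nonzero vectors with positive weights defines an instance.

**2.2. Approximate eigendecomposition.** Let $\{h_l\}$ be an orthonormal basis of the range of $T_\nu$ such that $T_\nu h_l=\vartheta_lh_l$. The approximate eigenvalue attached to $h_l$ is $\hat\lambda_l=(h_l|T_\mu h_l)_{\mathcal H}$, denoted by $\hat\lambda_l^{[1]}$ in [8]. Let $P_0$ be the orthogonal projection onto the null space of $T_\nu$.

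**Definition 2.1.** *With $\widehat T_\nu=\sum_l\hat\lambda_l\,h_l\otimes h_l$, the spectral error of $\nu$ is*
$$E(\mu,\nu)=\|T_\mu-\widehat T_\nu\|^2=\sum_l\|T_\mu h_l-\hat\lambda_lh_l\|_{\mathcal H}^2+\|T_\mu P_0\|^2 .$$

The sum over $l$ is the residual bounded in [8, (3.7)]. The last term accounts for the directions that are missed; without it, the null measure would be optimal. If $T_\nu$ has repeated eigenvalues, our bounds hold for every choice of the $h_l$.

Since $T_\mu-\widehat T_\nu$ is orthogonal to each $h_l\otimes h_l$, we have $D(\mu,c\nu)=E(\mu,\nu)+\sum_l(\hat\lambda_l-c\vartheta_l)^2$. Hence, as in the proof of [8, Theorem 3.2],
$$E(\mu,\nu)\le D(\mu,c_\nu\nu)\le D(\mu,\nu).\tag{2.1}$$

**2.3. Minimax errors.** Let $\lambda=(\lambda_i)$ be a nonincreasing summable sequence of positive numbers, finite or infinite. We denote by $\mathcal C(\lambda)$ the class of instances such that, for every $i$, the $i$-th largest eigenvalue of $T_\mu$ is at most $\lambda_i$. For this purpose, a finite sequence is extended by zeros. We define
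$$D_n^*(\lambda)=\sup_{(K,\mu)\in\mathcal C(\lambda)}\ \inf_{n(\nu)\le n}D(\mu,\nu),\qquad E_n^*(\lambda)=\sup_{(K,\mu)\in\mathcal C(\lambda)}\ \inf_{n(\nu)\le n}E(\mu,\nu).$$
The weights being free, $D_n^*$ is also the minimax conic discrepancy. By (2.1), $E_n^*\le D_n^*$.

## 3. Optimal discrepancy for a prescribed spectrum

For an instance and an integer $m\ge1$, we introduce the width
$$\rho_m=\min_{L\subset\mathcal V,\ \dim L\le m}\ \sum_{k=1}^N\operatorname{dist}(a_k,L).$$
Allowing the linear space $L$ to lie in a Euclidean space larger than $\mathcal V$ gives the same value, since $L$ can be projected onto $\mathcal V$. The following functional controls $\rho_m$ through the spectrum alone.

**Definition 3.1.** *For $\lambda=(\lambda_1,\dots,\lambda_p)$, let*
$$R_m(\lambda)=\inf\Big\{\sum_{i=1}^p\beta_i\lambda_i\ \Big|\ \beta\in[0,\infty)^p,\ \operatorname{card}\{(i,j)\mid i\le j,\ \beta_i\beta_j<1\}\le m\Big\}.$$
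*For an infinite sequence, $R_m(\lambda)$ is the nondecreasing limit of $R_m(\lambda_1,\dots,\lambda_p)$ as $p\to\infty$. We set*
$$\Theta_m(\lambda)=\min\Big\{\sum_i\lambda_i^2,\ \frac{R_m(\lambda)^2}{m}\Big\}.$$

The pairs with $\beta_i\beta_j<1$ play the role of a hyperbolic cross (see [5]), whose shape is optimised for the given spectrum.

**Lemma 3.1.** *Every instance in $\mathcal C(\lambda)$ satisfies $\rho_m\le R_m(\lambda)$.*

**Theorem 3.1.** *For every $\lambda$ and every $n\ge1$,*
$$D_{34n}^*(\lambda)\le40\,\Theta_n(\lambda)\qquad\text{and}\qquad D_n^*(\lambda)\ge\tfrac1{64}\,\Theta_{40n}(\lambda).$$
*The lower bound also holds for quadratures with signed weights.*

The choice $\beta=\mathbf 1$ recovers the order $\operatorname{trace}(T_\mu)^2/n$. For the lower bound, we solve a convex relaxation of Definition 3.1 and read its multipliers as the edge weights of a graph. The hard instances are rescaled signless Laplacians, of this graph or of a complete bipartite graph. Graph Laplacians are classical hard instances for the related problem of spectral sparsification, see [2].

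**Remark 3.1.** In all our lower bounds, $\mathcal X$ is the support of $\mu$, so allowing arbitrary nodes in $\mathcal X$ would not help. Multiplying $\phi_k$ by $t_k>0$ and dividing $\omega_k$ and $v_k$ by $t_k^2$ changes no operator. The hard instances can thus be normalised so that $\mu$ is a probability measure and $K$ has constant diagonal. ◁

**Remark 3.2.** Let $L$ attain $\rho_m$, and put $f(x_k)=\operatorname{dist}(\phi_k\otimes\phi_k,L)+\varepsilon$. Apply [15, Theorem 1.4] to the kernel $K(x,y)^2/(f(x)f(y))$ and the measure $f\mu$, and let $\varepsilon\to0$. This gives a quadrature with $\mathcal O(m)$ points and discrepancy at most $\rho_m^2/m$. Up to constants, the upper bound of Theorem 3.1 can therefore also be deduced from Lemma 3.1 and [15]. We derive it from Theorem 5.2, which produces the quadratures as solutions to the program of [8]. ◁

## 4. Accuracy of the approximate eigenpairs

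The spectral error depends only on the eigenvectors of $T_\nu$, and it can vanish while the conic discrepancy is large. Theorem 3.1 therefore gives no lower bound on it. We use instead the fact that $\widehat T_\nu$ commutes with $T_\nu$, and construct operators with which no sparse quadrature nearly commutes. We write $[X,Y]=XY-YX$.

**Lemma 4.1.** *Let $p\ge2$ and $q\ge p^2$ be powers of two, and let $0<B\le A/\sqrt q$. There is an instance with $pq$ points whose nonzero eigenvalues are $A$, with multiplicity $p$, and $B$, with multiplicity $q-1$, such that every quadrature with $n(\nu)\le pq/12$ satisfies*
$$\|[T_\mu,T_\nu]\|^2\ge\tfrac1{30}\,AB\,\|T_\nu\|_{\mathrm{op}}^2 .$$

The construction is explicit, and uses the classical four-wise independent variables defined by polynomials over a finite field [12]. An orthogonal sum of about $\log n$ such instances gives the lower bound below.

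**Theorem 4.1.** *Let $s>1$ and $\lambda_i=i^{-s}$ for $i\ge1$. There are constants $c_s,C_s>0$ such that, for all $n\ge2$,*
$$c_s\,\frac{(\log n)^{s+1}}{n^s}\le E_n^*(\lambda)\le D_n^*(\lambda)\le C_s\,\frac{(\log n)^{s+1}}{n^s}.$$

On these classes, no design criterion can improve on discrepancy minimisation by more than a constant factor in the worst case.

**Remark 4.1.** The best rank-$n$ approximation of an operator in this class has squared error $\mathcal O(n^{1-2s})$. Requiring the eigendirections to be those of an $n$-point quadrature thus has a polynomial cost.

One might also try to guess the rate by replacing the $\sigma_j$ of Section 1.1 with the ordered products $\lambda_i\lambda_{i'}$. This gives $n^{-s}(\log n)^s$, which is too small by a factor $\log n$. ◁

## 5. Penalisation and regularisation path

For a penalisation direction $\mathbf d>0$ and for $\alpha>0$, the program of [8] is
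$$\underset{\mathbf v\ge0}{\text{minimise}}\quad\tfrac12(\boldsymbol\omega-\mathbf v)^T\mathbf S(\boldsymbol\omega-\mathbf v)+\alpha\,\mathbf d^T\mathbf v.\tag{5.1}$$
Let $\mathbf v_\alpha$ be any solution, let $\nu_\alpha$ be the related quadrature, and put $c_\alpha=c_{\nu_\alpha}$. We use the following facts from [8, Proposition 5.1]:

- the vector $\mathbf S(\mathbf v_\alpha-\boldsymbol\omega)+\alpha\mathbf d$ is nonnegative, and vanishes on the support of $\mathbf v_\alpha$;
- $\alpha\mapsto D(\mu,\nu_\alpha)$ is nondecreasing, and $\alpha\mapsto\mathbf d^T\mathbf v_\alpha$ is nonincreasing.

In particular, $\mathbf v_\alpha\ne0$ for $\alpha<\alpha_0=\max_k[\mathbf S\boldsymbol\omega]_k/d_k$.

Comparison with $\mathbf v=0$ gives $D(\mu,\nu_\alpha)\le\|T_\mu\|^2$. Comparison with $\mathbf v=\boldsymbol\omega$ gives $\mathbf d^T\mathbf v_\alpha\le\mathbf d^T\boldsymbol\omega$ and $D(\mu,\nu_\alpha)\le2\alpha\mathbf d^T\boldsymbol\omega$. We complete the path by a limit point $\nu_0$ of $\nu_\alpha$ as $\alpha\downarrow0$, which satisfies $D(\mu,\nu_0)=0$.

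**5.1. Arbitrary penalisation directions.** In [8, Theorem 5.1], the first assertion below is assumed in order to obtain the other two. It is verified in [8] under a further condition, which covers the case of a nonsingular $\mathbf S$.

**Theorem 5.1.** *For every instance and every $\mathbf d>0$, the following hold on $(0,\alpha_0)$:*

(a) *$\alpha\mapsto\boldsymbol\omega^T\mathbf S\mathbf v_\alpha/\mathbf d^T\mathbf v_\alpha$ is nondecreasing;*

(b) *$\alpha\mapsto D(\mu,c_\alpha\nu_\alpha)$ is nondecreasing;*

(c) *$\alpha\mapsto c_\alpha\mathbf d^T\mathbf v_\alpha$ is nonincreasing.*

**Remark 5.1.** Sparsity, on the other hand, depends on $\mathbf d$. Consider a Gaussian kernel and equal weights on $N$ equispaced points of a circle. All the directions proposed in [8, Section 9] are then constant, hence proportional to $\mathbf S\boldsymbol\omega$. As $\mathbf S$ is nonsingular, [8, Lemma 9.1] shows that $n(\nu_\alpha)=N$ for all $\alpha<\alpha_0$. ◁

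**5.2. One direction for all sparsity levels.** We now take
$$d_k=\xi_k/\omega_k,\qquad \xi_1,\dots,\xi_N\ \text{independent and exponential with mean } 1.\tag{5.2}$$
Random costs are an old device. Dyer, Frieze and McDiarmid [6] bounded the value of linear programs with such costs, and random penalty weights appear in the randomised lasso of [14]. Here we need to control, for one draw, every solution along the path.

**Theorem 5.2.** *Fix an instance and an integer $m_0\ge1$, and let $\mathbf d$ be given by (5.2). With probability at least $1-\frac73e^{-2m_0}$, the following hold simultaneously for all $m\ge m_0$:*

(a) *$n(\nu_\alpha)<34m$ for every $\alpha\ge\rho_m^2/m^2$;*

(b) *$D(\mu,\nu_\alpha)\le40\rho_m^2/m$ for every $\alpha\le\rho_m^2/m^2$.*

**Corollary 5.1.** *Fix an instance. With probability greater than $2/3$, the direction (5.2) has the following property. For every $\lambda$ such that $(K,\mu)\in\mathcal C(\lambda)$ and every $n\ge1$, the bound*
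$$E(\mu,\nu_\alpha)\le D(\mu,\nu_\alpha)\le2560\,D_n^*(\lambda)$$
*holds for some $\alpha$ with $n(\nu_\alpha)<1360n$, and for every $\alpha$ with $n(\nu_\alpha)\ge1360n$.*

The proof of Theorem 5.2 relies on two lemmas. The first is a regularised form of the change of density of Lewis [13].

**Lemma 5.1.** *For $\alpha>0$, there are $w_1,\dots,w_N>0$ such that the operator $M$ on $\mathcal V$ given by $Mr=\alpha r+\sum_kw_k^{-1}(r|a_k)a_k$ satisfies $(a_k|M^{-1}a_k)=w_k^2$ for all $k$. Moreover, $\sum_kw_k\le m+\rho_m/\sqrt\alpha$ for all $m\ge1$.*

The second combines these weights with the Brascamp–Lieb inequality, following Ball's treatment of volume ratios [1]. It concerns the random polyhedron
$$Q=\{r\in\mathcal V\mid(r|a_k)\le\xi_k\text{ for all }k\}.$$

**Lemma 5.2.** *Fix $\alpha>0$, with weights $w_k$ as in Lemma 5.1. Fix also $t\ge0$, a set $J\subset\{1,\dots,N\}$, and an affine subspace $F\subset\mathcal V$ of dimension at most $\operatorname{card}J$. The probability that some $r\in F\cap Q$ satisfies*
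$$(r|a_k)=\xi_k\ \text{ for all }k\in J\qquad\text{and}\qquad(r|T_\mu)\ge\max\{\alpha\|r\|^2,t\}$$
*is at most $e^{-t/4}\prod_{k\in J}(4w_k)$.*

## 6. Conclusion

We have determined the minimax squared-kernel discrepancy of sparse quadratures for every bound on the spectrum, up to universal factors in the error and in the number of points. For polynomial decay, the error of the induced eigenpairs has the same order, including the logarithm. These rates are attained along a single regularisation path of the program of [8].

Optimality is meant here in the worst case over $\mathcal C(\lambda)$, and a particular kernel may admit better quadratures. We have not optimised the constants, and those multiplying $n$ matter for spectra that decay faster than any power. The order of $E_n^*(\lambda)$ for a general $\lambda$ remains open.

## Appendix A. Proofs

The proofs of Lemmas 5.1 and 5.2 and of Theorem 5.2 use no result of Sections 3 and 4. We write $\mathbf e_i$ for the canonical basis vectors, and $t_\pm=\max\{\pm t,0\}$.

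*Proof of Lemma 3.1.* Since $T_\mu$ has finite rank, we may assume that $\lambda$ has finite length $p$. Choose features in $\mathbb R^p$ for which $T_\mu$ is diagonal, with $\sum_k\omega_k\phi_{k,i}^2\le\lambda_i$. Let $\beta$ be admissible in Definition 3.1. The symmetric matrices whose entries vanish whenever $\beta_i\beta_j\ge1$ form a space $L$ of dimension at most $m$, and
$$\operatorname{dist}(\phi_k\phi_k^T,L)^2=\sum_{(i,j):\,\beta_i\beta_j\ge1}\phi_{k,i}^2\phi_{k,j}^2\le\Big(\sum_i\beta_i\phi_{k,i}^2\Big)^2 .$$
Taking square roots and summing with the weights $\omega_k$ gives $\rho_m\le\sum_i\beta_i\lambda_i$. □

*Proof of Theorem 3.1.* Theorem 5.2 with $m_0=m=n$ provides a quadrature with fewer than $34n$ points and discrepancy at most $\min\{\|T_\mu\|^2,40\rho_n^2/n\}$. Lemma 3.1 then gives the upper bound.

For the lower bound, it suffices to treat a sequence of finite length $p$, the general case following by truncation. Put $m=40n$. If $p(p+1)/2\le m$, then $R_m(\lambda)=0$, so we assume that $p(p+1)/2>m$.

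*Step 1: a weighted graph.* Consider the convex function
$$\Psi(z)=\sum_{i\le j}(z_i+z_j)_-+2m\log\sum_i\lambda_ie^{z_i},\qquad z\in\mathbb R^p.$$
One term of the first sum equals $2(\min z)_-$, and at least $m$ other terms are each at least $2(\max z)_-$. Hence
$$\Psi(z)\ge2(\min z)_-+2m(\max z)_++2m\log\lambda_p,$$
and $\Psi$ has a minimiser $z$. Put $\beta_i=e^{z_i}$ and $\sigma=\sum_i\beta_i\lambda_i$. The condition $0\in\partial\Psi(z)$ provides numbers $\pi_{ij}=\pi_{ji}\in[0,1]$, equal to $1$ if $\beta_i\beta_j<1$ and to $0$ if $\beta_i\beta_j>1$, such that
$$\Delta_i:=2\pi_{ii}+\sum_{j\ne i}\pi_{ij}=2m\beta_i\lambda_i/\sigma.\tag{A.1}$$
Summing over $i$ gives $\sum_{i\le j}\pi_{ij}=m$. Thus $\beta$ is admissible, and $\sigma\ge R_m(\lambda)$.

Every pair with $\pi_{ij}>0$ meets $U_0=\{i\mid\beta_i\le1\}$, so that $\sum_{i\in U_0}\Delta_i\ge m$. Let $U=\{i\in U_0\mid i\le4n\}$. One of the sets $U$ and $U_0\setminus U$ contributes at least $m/2$ to this sum. By (A.1), at least one of the following therefore holds:
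$$\text{(i)}\quad\sum_{i\in U}\Delta_i\ge20n,\qquad\qquad\text{(ii)}\quad\sum_{i>4n}\lambda_i\ge\sigma/4 .$$

In both cases we use features with two nonzero coordinates. For such a feature, $\phi\phi^T$ is dominated by twice its diagonal in the positive-semidefinite order. An instance thus belongs to $\mathcal C(\lambda)$ as soon as $[T_\mu]_{ii}\le\lambda_i/2$ for all $i$. Below, $\mathbf v$ is any real vector with at most $n$ nonzero entries, and $\boldsymbol\varepsilon=\boldsymbol\omega-\mathbf v$.

*Step 2: case (i).* The points are the unordered pairs $\{i,j\}$ with $i\ne j$ and $\pi_{ij}>0$. Their weights and features are
$$\omega_{ij}=\pi_{ij},\qquad\phi_{ij}=u_i\mathbf e_i+u_j\mathbf e_j,\qquad u_i^2=\frac{\sigma}{4m\beta_i}.$$
By (A.1), $[T_\mu]_{ii}\le u_i^2\Delta_i=\lambda_i/2$. Setting $\varepsilon_{ij}=0$ for the pairs that are not points, we have
$$D(\mu,\nu)=\sum_iu_i^4\Big(\sum_{j\ne i}\varepsilon_{ij}\Big)^2+\sum_i\sum_{j\ne i}u_i^2u_j^2\varepsilon_{ij}^2 .$$
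The coefficients $u_i^4$ for $i\in U$, and $u_i^2u_j^2$ for every point $\{i,j\}$, are at least $(\sigma/4m)^2$.

Let $O$ be the set of ordered pairs $(i,j)$ with $i\in U$ and $v_{ij}\ne0$; it has at most $2n$ elements. Since $\pi_{ij}\le1$ and $\operatorname{card}U\le4n$,
$$\sum_{i\in U}\Big(\sum_{j\ne i}\varepsilon_{ij}\Big)-\sum_{(i,j)\in O}\varepsilon_{ij}=\sum_{i\in U}(\Delta_i-2\pi_{ii})-\sum_{(i,j)\in O}\pi_{ij}\ge20n-8n-2n=10n.$$
The left-hand side has at most $6n$ terms, counting each bracket as one. The Cauchy–Schwarz inequality gives
$$D(\mu,\nu)\ge\Big(\frac\sigma{4m}\Big)^2\frac{(10n)^2}{6n}=\frac{\sigma^2}{1536\,n}\ge\frac{\sigma^2}{64\,m}.$$

*Step 3: case (ii).* Here $p>4n$. For even $j\le p$, let $\ell_j=\min\{\lambda_j,\lambda_{4n}\}$, and let $\ell$ be the sum of these numbers. By monotonicity of $\lambda$,
$$\ell\ge2n\lambda_{4n},\qquad\ell\ge\tfrac12\sum_{i\ge4n}\lambda_i\ge\frac\sigma8,\qquad H:=\sum_{i\text{ odd}}\lambda_i^2\ge\tfrac12\sum_i\lambda_i^2 .$$
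The points are the pairs $(i,j)$ with $i$ odd and $j$ even, and
$$\omega_{ij}=\frac{\lambda_i^2\ell_j}{H},\qquad\phi_{ij}=u_i\mathbf e_i+\frac{\mathbf e_j}{\sqrt2},\qquad u_i^2=\frac H{2\lambda_i\ell}.$$
The diagonal entries of $T_\mu$ are $\lambda_i/2$ and $\ell_j/2$, as required.

Let $G$ be the set of indices $j$ occurring in the support of $\mathbf v$, so that $\operatorname{card}G\le n$. Write $\varepsilon_{i\bullet}$ and $\varepsilon_{\bullet j}$ for the row and column sums of $\boldsymbol\varepsilon$. The diagonal entries of $T_\mu-T_\nu$ give
$$D(\mu,\nu)\ge\sum_{i\text{ odd}}u_i^4\varepsilon_{i\bullet}^2+\tfrac14\sum_{j\in G}\varepsilon_{\bullet j}^2 .$$
We also have
$$\sum_{i\text{ odd}}\varepsilon_{i\bullet}-\sum_{j\in G}\varepsilon_{\bullet j}=\sum_{j\notin G}\ell_j\ge\ell-n\lambda_{4n}\ge\frac\ell2 .$$
As $\sum_{i\text{ odd}}u_i^{-4}=4\ell^2/H$, the Cauchy–Schwarz inequality yields $\ell^2/4\le(4\ell^2/H+4n)D(\mu,\nu)$. Hence
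$$D(\mu,\nu)\ge\frac1{32}\min\Big\{H,\frac{\ell^2}n\Big\}\ge\frac1{64}\min\Big\{\sum_i\lambda_i^2,\frac{\sigma^2}m\Big\}.$$
In both cases, $D(\mu,\nu)\ge\Theta_m(\lambda)/64$. □

*Proof of Lemma 4.1.* Let $\mathbb F$ be the field with $p$ elements, and let $\chi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. Let $(\gamma_j,\gamma_j')$, for $1\le j\le q$, run through $\mathbb F^2$ exactly $q/p^2$ times. The $N=pq$ points are the pairs $(j,u)$ with $u\in\mathbb F$, each with weight $1/N$. Define $g_{ju}\in\mathbb R^{\mathbb F}$ by
$$g_{ju}(t)=\chi(ut+\gamma_jt^2+\gamma_j't^3).$$
For fixed $j$, orthogonality of characters shows that the $p$ vectors $g_{ju}$ are orthogonal, have squared norm $p$, and sum to $p\,\mathbf e_0$.

The values of a uniformly random polynomial of degree at most three at up to four distinct points are independent and uniform. Its image under $\chi$ is therefore a vector of four-wise independent signs. The constant coefficient only changes the overall sign of this vector, so that
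$$\sum_{j,u}(g_{ju}^Tw)^4\le3N\quad\text{for every unit vector }w.\tag{A.2}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^q$ onto $\mathbf 1^\perp$, and let $y_j=\Pi\mathbf e_j$. We take the features $\phi_{ju}=(\sqrt A\,g_{ju},\sqrt{Bq}\,y_j)$. Since $\sum_{j,u}y_jg_{ju}^T=p\sum_jy_j\mathbf e_0^T=0$, we obtain
$$T_\mu=\begin{pmatrix}A\,\mathrm{Id}&0\\0&B\,\Pi\end{pmatrix},\qquad T_\nu=\begin{pmatrix}AX&\sqrt{ABq}\,C^T\\\sqrt{ABq}\,C&Bq\,Y\end{pmatrix},$$
where $X=\sum v_{ju}g_{ju}g_{ju}^T$, $Y=\sum v_{ju}y_jy_j^T$ and $C=\sum v_{ju}y_jg_{ju}^T$. The spectrum of $T_\mu$ is as stated. Since $\Pi C=C$ and $\Pi Y=Y\Pi=Y$,
$$\|[T_\mu,T_\nu]\|^2=2(A-B)^2ABq\,\|C\|^2.\tag{A.3}$$

Put $z_j=\sum_uv_{ju}g_{ju}$. Then
$$\|C\|^2=\sum_j|z_j|^2-\frac1q\Big|\sum_jz_j\Big|^2,\qquad\sum_j|z_j|^2=p|\mathbf v|^2 .$$
For a unit vector $w$, two applications of the Cauchy–Schwarz inequality and (A.2) give
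$$\Big(w^T\sum_jz_j\Big)^2\le|\mathbf v|^2\sum_{v_{ju}\ne0}(g_{ju}^Tw)^2\le|\mathbf v|^2\sqrt{3N\,n(\nu)}\le\tfrac12N|\mathbf v|^2 .$$
Thus $\|C\|^2\ge p|\mathbf v|^2/2$. As $B\le A/2$, the quantity (A.3) is at least $A^3BN|\mathbf v|^2/4$.

Next, (A.2) gives $\|X\|_{\mathrm{op}}\le\sqrt{3N}|\mathbf v|$, and we have $\|Y\|_{\mathrm{op}}\le\max_j\sum_uv_{ju}\le\sqrt p\,|\mathbf v|$. The operator norm of a positive-semidefinite block matrix is at most the sum of those of its diagonal blocks. Hence
$$\|T_\nu\|_{\mathrm{op}}\le\sqrt N\,|\mathbf v|\,(\sqrt3A+B\sqrt q)\le(1+\sqrt3)A\sqrt N\,|\mathbf v|.$$
The result follows because $4(1+\sqrt3)^2<30$. □

*Proof of Theorem 4.1.* For the upper bound, take an integer $b\ge1$ and set
$$\beta_i=\big(\min\{i,b\}/\sqrt b\big)^{s-1}.$$
Then $\beta_i\beta_j<1$ if and only if $ij<b$, which holds for at most $b(1+\log b)$ pairs. Moreover,
$$\sum_i\beta_ii^{-s}\le b^{(1-s)/2}\Big(1+\log b+\frac1{s-1}\Big).$$
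For $m\ge2$, the largest $b$ with $b(1+\log b)\le m$ is of order $m/\log m$. Hence $\Theta_m(\lambda)=\mathcal O(m^{-s}(\log m)^{s+1})$. We apply Theorem 3.1 with $\lfloor n/34\rfloor$ in place of $n$. The values $n<68$ are covered by $D_n^*\le\sum_i\lambda_i^2$.

For the lower bound, let $h$ be the least integer with $h8^h\ge24n$, and put $m=8^h$. Then $hm\le384n$ and $h\ge\log n/\log16$. For $j=1,\dots,h$, apply Lemma 4.1 with
$$p=2^j,\qquad q=m/p,\qquad A=(2p)^{-s},\qquad B=(2q)^{-s}.$$
This is allowed, since $q\ge p^2$ and $B/A\le p/q\le q^{-1/2}$. In every case, $AB=(4m)^{-s}$.

Place these $h$ instances in mutually orthogonal feature spaces, with orthogonal projections $P_j$, and let $(K,\mu)$ be their union. Assign the eigenvalues $A$ and $B$ of each block to indices in $[p,2p)$ and $[q,2q)$, respectively. These $2h$ ranges are disjoint, and the value assigned to an index $i$ is at most $i^{-s}$. Thus $(K,\mu)\in\mathcal C(\lambda)$.

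Let $n(\nu)\le n$. Write $T_\mu^j$ and $T_\nu^j$ for the blocks of the block-diagonal operators $T_\mu$ and $T_\nu$, and put $Z_j=T_\mu^j-P_j\widehat T_\nu P_j$. Then
$$E(\mu,\nu)\ge\sum_j\|Z_j\|^2 .$$
Since $n\le hm/24$, at least $h/2$ blocks contain at most $m/12$ support points of $\nu$. Consider such a block.

If $T_\nu^j=0$, then $P_j\widehat T_\nu=0$, because the range of $\widehat T_\nu$ lies in that of $T_\nu$. In this case, $\|Z_j\|^2\ge A^2\ge AB$.

Suppose that $T_\nu^j\ne0$. Both $\widehat T_\nu$ and $P_j$ commute with $T_\nu$, so that $[T_\mu^j,T_\nu^j]=[Z_j,T_\nu^j]$. In an eigenbasis of $T_\nu^j$, the last commutator multiplies each entry of $Z_j$ by a difference of two numbers in $[0,\|T_\nu^j\|_{\mathrm{op}}]$. Therefore
$$\|[T_\mu^j,T_\nu^j]\|\le\|T_\nu^j\|_{\mathrm{op}}\|Z_j\|,$$
and Lemma 4.1 gives $\|Z_j\|^2\ge AB/30$.

Summing over these blocks, we obtain
$$E(\mu,\nu)\ge\frac h{60}(4m)^{-s}\ge\frac{h^{s+1}}{60\,(1536\,n)^s},$$
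and we conclude with $h\ge\log n/\log16$. □

*Proof of Theorem 5.1.* Let $\mathcal P$ be the convex hull of the operators $\phi_k\otimes\phi_k/d_k$. Fix $0<\alpha_1<\alpha_2<\alpha_0$. For $i=1,2$, put
$$\varkappa_i=\mathbf d^T\mathbf v_{\alpha_i},\qquad z_i=T_{\nu_{\alpha_i}}/\varkappa_i\in\mathcal P,\qquad\zeta_i=(T_\mu|z_i).$$
The number $\zeta_i$ is the ratio in (a). The optimality conditions give $(T_\mu-\varkappa_iz_i|z)\le\alpha_i$ for all $z\in\mathcal P$, with equality at $z=z_i$. Consequently, $\zeta_i>\varkappa_i\|z_i\|^2$ and
$$\frac{\zeta_2-\zeta_1}{\varkappa_1}\le(z_1|z_2-z_1),\qquad\frac{\zeta_2-\zeta_1}{\varkappa_2}\ge(z_2|z_2-z_1).\tag{A.4}$$
Subtraction gives $(\varkappa_2^{-1}-\varkappa_1^{-1})(\zeta_2-\zeta_1)\ge\|z_2-z_1\|^2$. If $\varkappa_2<\varkappa_1$, then $\zeta_2\ge\zeta_1$. Otherwise $\varkappa_2=\varkappa_1$, and $z_2=z_1$. This proves (a).

The first inequality in (A.4) now yields
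$$0\le\zeta_2-\zeta_1\le\varkappa_1\|z_1\|\big(\|z_2\|-\|z_1\|\big).$$
Thus $\|z_2\|\ge\|z_1\|$. Using $\varkappa_1\le\zeta_1/\|z_1\|^2$, we also get $\zeta_2/\|z_2\|\le\zeta_1/\|z_1\|$. Assertions (b) and (c) follow, because
$$D(\mu,c_{\alpha_i}\nu_{\alpha_i})=\|T_\mu\|^2-\zeta_i^2/\|z_i\|^2\qquad\text{and}\qquad c_{\alpha_i}\varkappa_i=\zeta_i/\|z_i\|^2 .\qquad\square$$

*Proof of Lemma 5.1.* Consider the function $w\mapsto\log\det M+\sum_kw_k$ on $(0,\infty)^N$. For each $k$,
$$\det M\ge\alpha^{\dim\mathcal V}\big(1+\|a_k\|^2/(\alpha w_k)\big).$$
The function therefore tends to infinity when some $w_k$ tends to $0$ or to $\infty$. At a minimiser, the vanishing of the partial derivatives reads $(a_k|M^{-1}a_k)=w_k^2$.

Let $P$ be the orthogonal projection onto a space $L$ attaining $\rho_m$. Since $M\succeq\alpha\,\mathrm{Id}$, we have $\|M^{-1}a_k\|\le w_k/\sqrt\alpha$. Hence
$$\sum_kw_k=\sum_k\frac{(Pa_k|M^{-1}a_k)}{w_k}+\sum_k\frac{(a_k-Pa_k|M^{-1}a_k)}{w_k}\le\operatorname{trace}\big(P(\mathrm{Id}-\alpha M^{-1})\big)+\frac{\rho_m}{\sqrt\alpha},$$
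and the trace is at most $m$. □

*Proof of Lemma 5.2.* We use the geometric Brascamp–Lieb inequality (see [1]). It states that if unit vectors $u_i\in\mathbb R^n$ and numbers $c_i>0$ satisfy $\sum_ic_iu_iu_i^T=\mathrm{Id}$, so that $\sum_ic_i=n$, then for all nonnegative integrable functions $f_i$ on $\mathbb R$,
$$\int_{\mathbb R^n}\prod_if_i(u_i^Ty)^{c_i}\,dy\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{c_i}.\tag{A.5}$$

Since $T_\mu=\sum_ka_k$, every $r$ with $(r|T_\mu)\ge\max\{\alpha\|r\|^2,t\}$ satisfies
$$\sum_k(r|a_k)_+=\tfrac12\sum_k|(r|a_k)|+\tfrac12(r|T_\mu)\ge\tfrac12\sum_k|(r|a_k)|+\tfrac\alpha4\|r\|^2+\tfrac t4.\tag{A.6}$$
Let $n=\operatorname{card}J$. If $n=0$, then $F$ is a single point $r$. It belongs to $Q$ with probability $\exp(-\sum_k(r|a_k)_+)$, and (A.6) gives the result.

Let $n\ge1$. If the affine map $r\mapsto((r|a_k))_{k\in J}$ from $F$ to $\mathbb R^J$ is not onto, its image is a null set and the probability is zero. Otherwise this map is a bijection, and $\dim F=n$. Write $r(y)=r_0+\sum_{i=1}^ny_ig_i$ for the points of $F$, with $(g_i|Mg_{i'})=\delta_{ii'}$. For $a\in\mathcal V$, put $\hat a=((g_i|a))_i\in\mathbb R^n$. Bessel's inequality for the inner product $(\cdot|M\cdot)$ gives
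$$|\hat a_k|^2\le(a_k|M^{-1}a_k)=w_k^2 .$$

We change variables from $(\xi_k)_{k\in J}$ to $y$ through $\xi_k=(r(y)|a_k)$. By Hadamard's inequality, the absolute value of the Jacobian is at most $\prod_{k\in J}w_k$. For $k\in J$, the density of $\xi_k$ at $x$ is at most $e^{-x_+}$. For $k\notin J$, we have $\mathbb P(\xi_k\ge x)=e^{-x_+}$. By independence and (A.6), the probability is at most
$$e^{-t/4}\prod_{k\in J}w_k\int_{\mathbb R^n}\exp\Big(-\tfrac12\sum_k|(r(y)|a_k)|-\tfrac\alpha4\|r(y)\|^2\Big)\,dy.\tag{A.7}$$

Let $\{b_l\}$ be an orthonormal basis of $\mathcal V$. The definition of $M$ gives
$$\mathrm{Id}_n=\sum_kw_k^{-1}\hat a_k\hat a_k^T+\alpha\sum_l\hat b_l\hat b_l^T .$$
Expand $\|r\|^2=\sum_l(r|b_l)^2$ in (A.7), and discard the terms with $\hat a_k=0$ or $\hat b_l=0$; this can only increase the integral. For the other terms, set
$$c_k=|\hat a_k|^2/w_k,\quad u_k=\hat a_k/|\hat a_k|,\qquad c_l'=\alpha|\hat b_l|^2,\quad u_l'=\hat b_l/|\hat b_l| .$$
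Since $c_k\le|\hat a_k|$, there are constants $\eta_k$ and $\eta_l'$ such that
$$|(r(y)|a_k)|\ge c_k|u_k^Ty+\eta_k|,\qquad\alpha(r(y)|b_l)^2=c_l'\big((u_l')^Ty+\eta_l'\big)^2 .$$
Apply (A.5) to translates of $e^{-|x|/2}$ and $e^{-x^2/4}$, whose integrals are $4$ and $2\sqrt\pi<4$. The integral in (A.7) is then at most $4^n$. □

*Proof of Theorem 5.2.* For $\alpha>0$, put
$$r_\alpha=(T_\mu-T_{\nu_\alpha})/\alpha,\qquad J_\alpha=\{k\mid(r_\alpha|a_k)=\xi_k\}.$$
The optimality conditions state that $r_\alpha\in Q$ and that $J_\alpha$ contains the support of $\mathbf v_\alpha$. Thus $T_\mu/\alpha-r_\alpha$ is a nonnegative combination of the $a_k$ with $k\in J_\alpha$, and $r_\alpha$ is the projection of $T_\mu/\alpha$ onto $Q$. In particular, $r_\alpha$ does not depend on the chosen solution, is continuous in $\alpha$, and tends to $0$ as $\alpha\to\infty$. We also have
$$(r_\alpha|T_\mu)=\alpha\|r_\alpha\|^2+\mathbf d^T\mathbf v_\alpha\ge\alpha\|r_\alpha\|^2=D(\mu,\nu_\alpha)/\alpha.\tag{A.8}$$

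Fix $m\ge1$ and $\alpha>0$ with $\alpha\ge\rho_m^2/m^2$. The weights of Lemma 5.1 then satisfy $\sum_kw_k\le2m$.

*Accuracy.* For each set $J$, apply Lemma 5.2 with $F=T_\mu/\alpha+\operatorname{span}\{a_k\mid k\in J\}$ and $t=40m$. By (A.8) and a union bound over the possible values of $J_\alpha$,
$$\mathbb P\big(D(\mu,\nu_\alpha)\ge40m\alpha\big)\le e^{-10m}\prod_k(1+4w_k)\le e^{-2m}.\tag{A.9}$$

*Sparsity.* Let $n=34m$, and suppose that $\operatorname{card}J_{\alpha'}\ge n$ for some $\alpha'\ge\alpha$. The set of such $\alpha'$ is closed, by continuity of $r_{\alpha'}$. It is bounded, since almost surely all $\xi_k$ are positive. Let $\alpha^*$ be its largest element.

Along some sequence decreasing strictly to $\alpha^*$, the set $J_{\alpha'}$ equals a fixed set $I_0$ with at most $n-1$ elements. Passing to the limit gives
$$I_0\subset J_{\alpha^*}\qquad\text{and}\qquad r_{\alpha^*}\in\operatorname{span}\big(\{T_\mu\}\cup\{a_k\mid k\in I_0\}\big).$$
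Choose $I_0\subset I\subset J\subset J_{\alpha^*}$ with $\operatorname{card}I=n-1$ and $\operatorname{card}J=n$. By (A.8), $(r_{\alpha^*}|T_\mu)\ge\alpha\|r_{\alpha^*}\|^2$. The event of Lemma 5.2 therefore occurs for this $J$, with $t=0$ and $F=\operatorname{span}(\{T_\mu\}\cup\{a_k\mid k\in I\})$. A union bound over the pairs $(I,J)$ gives
$$\mathbb P\Big(\max_{\alpha'\ge\alpha}\operatorname{card}J_{\alpha'}\ge n\Big)\le n\,\frac{(8m)^n}{n!}\le n4^{-n}e^{16m}\le e^{16m-n}=e^{-2m}.\tag{A.10}$$
Here we used $(16m)^n/n!\le e^{16m}$ and $n^{1/n}\le e^{1/e}<4/e$.

*Conclusion.* If $\rho_m>0$, take $\alpha=\rho_m^2/m^2$. Outside the events in (A.9) and (A.10), assertion (a) holds, and (b) follows from the monotonicity of the discrepancy.

If $\rho_m=0$, let $\alpha\downarrow0$ in (A.10). With probability at least $1-e^{-2m}$, assertion (a) holds for all $\alpha>0$, and hence for the limit point $\nu_0$. Assertion (b) reduces to $D(\mu,\nu_0)=0$.

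The total probability of failure is at most $\sum_{m\ge m_0}2e^{-2m}\le\frac73e^{-2m_0}$. □

*Proof of Corollary 5.1.* We work on the event of Theorem 5.2 with $m_0=1$, whose probability exceeds $2/3$. Let $m=40n$. For $\alpha\le\rho_m^2/m^2$, Lemma 3.1 and Theorem 3.1 give
$$D(\mu,\nu_\alpha)\le\min\{\|T_\mu\|^2,\,40\rho_m^2/m\}\le40\,\Theta_m(\lambda)\le2560\,D_n^*(\lambda).$$
By Theorem 5.2(a), this range contains every $\alpha$ with $n(\nu_\alpha)\ge34m=1360n$, and its right endpoint satisfies $n(\nu_\alpha)<1360n$. The bound on $E$ follows from (2.1). □
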